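# Networks of Influence Diagrams and the Size of the Third Player

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks of Influence Diagrams (NIDs) describe agents whose actual play may differ from their best response. Gal and Pfeffer showed that every Bayesian game can be represented by a NID, and that the converse holds when no agent self-models. This paper removes that restriction and determines how large the players beyond the first two must be in the worst case. We use their 2004 equilibrium conditions, allow auxiliary types, and let separate types carry the best-response and actually-played strategies. Every NID is then represented by a three-player Bayesian game, and every finite Bayesian game by a two-agent NID, with equilibria in one-to-one correspondence. Our main result concerns NIDs whose equilibrium set has dimension $d\ge1$. A third player with one type and $d+2$ actions always suffices, if the first two players may have any finite number of types, payoffs are real, and the correspondence may be many-to-one. For every $d\ge1$, some two-agent NID requires that many actions.

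**Keywords:** Bayesian games, Influence diagrams, Bounded rationality, Semialgebraic sets

## 1. INTRODUCTION

An agent who knows her best course of action may still follow a habit or an adviser, and whether she does so may depend on what others do. NIDs [7] express this by *self-modeling*: an agent in one mental model makes her decision according to another. Bayesian games have no such device, since every type plays a best response. It is therefore natural to ask what must be added to a Bayesian game in order to reproduce this behavior.

Gal and Pfeffer [7] compare the two languages in a pair of theorems. Every Bayesian game is represented by a NID with the same agents. Every NID *without self-modeling* is represented by a Bayesian game, through a construction that has one player for each decision. This paper improves on the comparison in three ways.

First, we drop the restriction. When best-response and actually-played strategies are carried by separate types, every NID is represented by a Bayesian game with three players, and the equilibria correspond one-to-one. This is shown in Section 3.

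Second, we show in Section 4 that two agents with one decision each can represent a finite Bayesian game with any number of players. Thus two self-modeling agents have exactly the expressive power of three rational players.

Third, we measure what is needed beyond two players. Allow players 1 and 2 any finite number of types and real payoffs, and fix the types and actions of everyone else. For $d\ge1$, such games represent all NIDs with equilibrium sets of dimension at most $d$ **if and only if the strategy space of the remaining players has dimension at least $d+1$**. The representation here need not be one-to-one. The threshold does not depend on the number of agents, blocks or actions in the NID. This is our main result, and it is proved in Section 5.

### 1.1 Earlier Work

The journal version [8] of [7] excludes self loops, which are cycles of self-modeling. It defines equilibrium through a conversion to a multi-agent influence diagram (MAID), and under that definition it reports that NIDs and Bayesian games are equivalent. We keep the equations of [7], which allow self loops. Foxabbott, Subramani and Ward [6] relate another language of subjective MAIDs to extensive-form games with incomplete information.

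The closest mathematical work concerns the universality of Nash equilibria. Bubelis [2] reduced games with many players to games with three. Datta [4] realized every real algebraic variety, up to isomorphism, as the totally mixed equilibria of a three-player game. Levy [12] and Vigeral and Viossat [16] showed that every nonempty compact semialgebraic set of strategy profiles is a projection of the equilibrium set of a larger game. Levy needs only three additional players. Vigeral [15] characterized sets of equilibrium payoffs for three or more players, with related results for sets of equilibria.

These results already yield *some* game for each NID, once its equilibrium set is known to be nonempty, compact and semialgebraic. To our knowledge, they neither bound the third player by the dimension of that set alone nor give a matching lower bound. In Datta's construction, for example, the number of actions of each player grows with the number of variables.

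We borrow three ideas. The arithmetic gadgets of Section 3 are variants of those in [2, 3, 5]. Letting one player supply all the multipliers follows [4]. Enforcing a constraint by pushing violators toward a fixed feasible point follows [16].

## 2. EQUILIBRIA AND REPRESENTATION

### 2.1 Equilibrium Conditions

We recall the definitions of [7]. A NID is a finite set of finite MAIDs, called *blocks*. For each agent $\alpha$ and decision $D$, a block contains a chance node $\mathrm{Mod}[\alpha,D]$, whose value is the block that $\alpha$ believes is used to make $D$. Mod nodes may have decisions as parents and utilities as children. The owner of $D$ *self-models* at $K$ if her own Mod node for $D$ can take a value other than $K$.

Let $\alpha$ own decision $D_i$ in block $K$, and let $S_i$ be the set of pure strategies for it. An equilibrium assigns to this decision a best-response strategy $\Theta_i^K\in\Delta S_i$ and an actually-played strategy $\Phi_i^K\in\Delta S_i$. If $D_i$ is a chance node in a block $L$, then $\Phi_i^L$ is the fixed strategy of that automaton.

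The first condition is that $\Theta_i^K$ is supported on the maximizers of

$$
G^K_{i}(a)=\sum_{m}\ \sum_{\mathbf s:\,s_i=a}P^{\mathbf s}(m)\,U^{\mathbf s}_\alpha(m)\prod_{j\ne i}\Phi_j^{m_j}(s_j).\tag{1}
$$

Here $m$ ranges over the values of $\alpha$'s Mod nodes for the other decisions. The number $P^{\mathbf s}(m)$ is the probability of $m$ under the pure profile $\mathbf s$, and $U^{\mathbf s}_\alpha(m)$ is $\alpha$'s expected utility conditional on $m$.

The second condition is $\Phi_i^K=R_i^K$, where

$$
R_i^K=P^{\Phi^K}(\mathrm{Mod}[\alpha,D_i]=K)\,\Theta_i^K+\sum_{L\ne K}P^{\Phi^K}(\mathrm{Mod}[\alpha,D_i]=L)\,\Phi_i^L .\tag{2}
$$

Both $G_i^K$ and $R_i^K$ are polynomial in the strategies, and $R_i^K$ is always a probability vector.

To illustrate, let agents $A$ and $B$ choose from $\{0,1\}$. Let $O$ and $I$ be blocks in which both decisions are automata, playing 0 and 1 respectively. In block $K$, agent $A$ is indifferent and plays 1 with an arbitrary probability $x$. In $K_1$, she uses block $K$, while $B$ uses $I$ if $D_A=1$ and $O$ otherwise. In $K_2$, agent $B$ uses $K_1$, while $A$ uses $K$ if $D_B=1$ and $O$ otherwise. By (2), $A$ actually plays 1 at $K_2$ with probability $x^2$. Self-modeling has performed a multiplication.

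### 2.2 Choice Systems

It is convenient to place both languages in one framework. A *choice system* has finitely many *slots* $v$, each with a finite action set $S_v$. For each $a\in S_v$ it has a real polynomial payoff $g_{v,a}(x)$, where $x\in X=\prod_v\Delta S_v$. A point $x$ is an *equilibrium* if each $x_v$ is supported on the maximizers of $a\mapsto g_{v,a}(x)$. The equilibrium set is compact and semialgebraic, since it is defined in $X$ by the inequalities $x_v(a)(g_{v,b}(x)-g_{v,a}(x))\le0$.

The *size* of the system is $\sum_v|S_v|$ plus the length of a program that computes all the payoffs using constants, additions and multiplications. For a NID this measures the equations, and it may be exponential in the size of the diagrams.

A NID is a choice system with one slot for each $\Theta_i^K$ and one for each $\Phi_i^K$. The first has payoffs $G_i^K(a)$, and the second has payoffs $R_i^K(a)-\Phi_i^K(a)$. Indeed, if $\Phi_i^K\ne R_i^K$, then some action in the support of $\Phi_i^K$ has a negative payoff and another action has a positive one. If $\Phi_i^K=R_i^K$, all the payoffs vanish.

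A Bayesian game is a choice system whose slots are the types and whose payoffs are the interim expected utilities. Our games are finite. We let action sets depend on types, which can be avoided by adding strictly dominated actions.

Call a polynomial *admissible for player $i$* if each monomial contains no probability of player $i$ and at most one probability factor from each other player. Interim utilities are admissible. Conversely, any admissible payoffs arise in a Bayesian game with independent uniform types. To see this, replace each factor $\sigma_j(b\mid s)$ by $|T_j|$ times the indicator that player $j$ has type $s$ and plays $b$, where $T_j$ is her set of types. We therefore specify games by listing admissible payoffs.

A system $N'$ *represents* $N$ if the slots of $N$ can be identified with distinct slots of $N'$ so that restriction maps the equilibria of $N'$ onto those of $N$. A slot of $N'$ may have extra actions that are never played in equilibrium. The representation is *faithful* if this map is also one-to-one.

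In [7], a single type must carry both $\Theta_i^K$ and $\Phi_i^K$, which is impossible when they differ. We give each its own type. Without self-modeling the two strategies coincide, so our representations are then also representations in the sense of [7].

## 3. FROM NIDS TO BAYESIAN GAMES

We begin by showing how a type can store a number. For a type with actions $\{0,1\}$, we use its name also for the probability that it plays 1.

Let $h_1,\dots,h_k$ be polynomials in the strategies of existing types, admissible for a player $c$. Choose $M$ larger than every $|h_i|$ on all profiles. A *register* consists of a new binary type $z$ of a player $j\ne c$, together with new binary types $w_1,\dots,w_k$ of player $c$. Write $\hat z=M(2z-1)$. Action 0 pays zero to all these types. Action 1 pays $h_i-\hat z$ to $w_i$, and pays $\sum_iw_i-\frac12$ to $z$. These payoffs are admissible.

**LEMMA 1.** *Fix any strategies for the existing types. The new types have strategies that are simultaneously best responses, and all such strategies satisfy $\hat z=\max_i h_i$. If $k=1$, these strategies are unique.*

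*Proof.* If $\hat z<\max_i h_i$, then some $w_i$ equals 1. Hence $z=1$ and $\hat z=M$, a contradiction. If $\hat z>\max_i h_i$, then every $w_i$ equals 0. Hence $z=0$ and $\hat z=-M$, again a contradiction.

So $\hat z=\max_i h_i$, and $z$ is strictly mixed, which forces $\sum_iw_i=\frac12$. This gives uniqueness for $k=1$. For existence, take this value of $z$, put $w_i=\frac12$ for one maximizing index, and put $w_i=0$ for the others. ∎

We say that player $j$ *stores* $\max_i h_i$. A stored value is an affine function of one of her probabilities, so it can be used in later payoffs.

**THEOREM 1.** *Let $N$ be a NID of size $\ell$, and assign its slots in any way to $n\ge3$ players. Then $N$ is faithfully represented by a Bayesian game with these players, this assignment, independent uniform types, and $O(\ell+n)$ types in all. In particular, every NID has an equilibrium.*

*Proof.* Create a type for each slot, and let $x$ denote the strategies of these types. All registers below have $k=1$.

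Any affine function of player $i$'s probabilities can be stored by any player $j$, by choosing $c\notin\{i,j\}$. Thus we can store constants and coordinates of $x$, and copy stored values between players. To add or multiply two stored values, copy one to player 1 and the other to player 3. Their sum and product are then admissible for player 2, so player 1 can store either.

Following the program, we store every $g_{v,a}$ with $O(\ell)$ registers. Copy $g_{v,a}$ to a player who does not own $v$, and make that copy the payoff of action $a$ at $v$. Give any player who still has no type a type with one action.

Apply Lemma 1 in the order of construction. Each $x$ has exactly one extension in which all register types play best responses. In that extension, action $a$ at $v$ pays $g_{v,a}(x)$. The extension is therefore an equilibrium exactly when $x$ is an equilibrium of $N$. The last claim follows because finite Bayesian games have equilibria. ∎

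Three players thus always suffice. If the NID has at least three agents, we may instead use those agents as the players, each keeping her own decisions.

## 4. FROM BAYESIAN GAMES TO NIDS

The example of Section 2.1 suggests that self-modeling can do the work of the registers. It can, and two agents are enough.

**THEOREM 2.** *Every choice system of size $\ell$, and in particular every Bayesian game, is faithfully represented by a NID with $O(\ell)$ blocks, no self loops, and two agents who have one decision each. Each slot corresponds to a block at which the first agent's best-response and actually-played strategies both equal the strategy of that slot.*

*Proof.* Agent $B$ has actions $\{0,1\}$. Agent $A$ has a set of actions containing $\{0,1\}$ and a copy of each $S_v$. Neither decision has informational parents. Unless we say otherwise, every Mod node in a block takes that block as its value. There are three kinds of block.

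A *constant block* for $c\in[0,1]$ makes both decisions chance nodes, equal to 1 with probability $c$ and to 0 otherwise.

A *slot block* $K_v$ is created for each slot $v$. Nobody self-models there, so $\Theta_A^{K_v}=\Phi_A^{K_v}$. Call this strategy $x_v$. We complete these blocks at the end of the proof.

A *mixing block* $K$ is specified by an ordering $\alpha,\beta$ of the agents, an earlier block $L$, and an earlier block $L_b$ for each action $b$ of $\beta$. We set $\mathrm{Mod}[\beta,D_\beta]=L$. The node $\mathrm{Mod}[\alpha,D_\alpha]$ is a child of $D_\beta$, and it equals $L_b$ when $D_\beta=b$. Each agent receives utility 1 if her own action is 0, and utility 0 otherwise. This determines both best responses, and (2) gives

$$
\Phi_\beta^K=\Phi_\beta^L,\qquad \Phi_\alpha^K=\sum_b\Phi_\beta^L(b)\,\Phi_\alpha^{L_b}.\tag{3}
$$

Self-modeling always refers to an earlier block, so there are no self loops.

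Say that an agent *holds* a function $\lambda(x)$ at a block if (3) makes her actually play 1 there with probability $\lambda(x)$, and 0 otherwise. Both agents can hold any constant in $[0,1]$. Agent $B$ can hold $x_v(a)$: take $\beta=A$ and $L=K_v$, with $L_a$ the constant 1 and every other $L_b$ the constant 0.

If $\beta$ holds $\lambda$ and $\alpha$ holds $\mu$ and $\nu$, then a mixing block lets $\alpha$ hold

$$
[\lambda;\mu,\nu]=\lambda\mu+(1-\lambda)\nu .
$$

Taking $\mu=1$ and $\nu=0$ transfers a function from either agent to the other. Hence the functions that can be held are closed under this operation.

Encode a polynomial $g$ at a scale $M>0$ by $\lambda_g=(1+g/M)/2$. A constant $c$ has an encoding at scale $|c|+1$. The coordinate $x_v(a)$ is encoded at scale 1 by $[x_v(a);1,\frac12]$. If $g$ and $g'$ are encoded at scales $M$ and $M'$, then

$$
\Big[\tfrac{M}{M+M'};\,\lambda_g,\,\lambda_{g'}\Big]\qquad\text{and}\qquad\big[\lambda_g;\,\lambda_{g'},\,[\lambda_{g'};0,1]\big]
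$$

encode $g+g'$ at scale $M+M'$ and $gg'$ at scale $MM'$, respectively. With $O(\ell)$ blocks, we therefore obtain distinct blocks $L_{v,a}$ at which $B$ holds an encoding of $g_{v,a}$, at some scale $M_{v,a}$.

Now complete $K_v$. Make action 0 strictly dominant for $B$, and let $\mathrm{Mod}[A,D_B]$ be uniform on $\{L_{v,a}:a\in S_v\}$. An action $a\in S_v$ gives $A$ the utility $|S_v|M_{v,a}(2D_B-1)$ when this Mod node equals $L_{v,a}$, and zero otherwise. Every action outside $S_v$ gives her $-1-\max_aM_{v,a}$.

By (1), action $a\in S_v$ has expected payoff $g_{v,a}(x)\ge-M_{v,a}$. So the extra actions are never played, and $A$ best-responds at all slot blocks exactly when $x$ is an equilibrium of the system. All the other strategies are determined by $x$. ∎

## 5. THE SIZE OF THE THIRD PLAYER

Theorem 1 gives the third player a number of types that grows with the NID. How much of this is necessary?

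The *format* of a Bayesian game is the list of types and actions of players $3,\dots,n$. Its *dimension* is the dimension of their joint strategy space $Y$:

$$
r=\sum_{i\ge3}\ \sum_{s\in T_i}(|S_s|-1).
$$

Dropping one probability from each type identifies $Y$ with a full-dimensional polytope in $\mathbb R^r$. We write $t$ for its points.

**THEOREM 3.** *Let $d\ge1$.*

*(a) Fix any format of dimension $r\ge d+1$. Every NID whose equilibrium set has dimension at most $d$ is represented by a Bayesian game with this format.*

*(b) There is a NID $N_d$, with an equilibrium set of dimension $d$, that is not represented by any Bayesian game whose format has dimension $r\le d$. It has no self loops, and it has two agents with one decision each.*

For example, part (a) allows a third player with one type and $d+2$ actions, or $d+1$ extra players with one type and two actions each. In part (b), the players may be numbered in any order and the slots may be assigned to any of them.

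We use the following standard facts about semialgebraic sets [1].

- Quantifiers can be eliminated from any first-order formula over the reals, preserving integer coefficients.
- Dimension is preserved by semialgebraic bijections and equals the dimension of the Zariski closure.
- A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities.

### 5.1 What Two Players Can Enforce

The first two players can take maxima and minima, and they can multiply by the probabilities of the remaining players. This lets them enforce constraints that are linear in their own strategies.

**LEMMA 2.** *Fix a format, possibly empty, with strategy space $Y$. Let $X$ be a product of simplices, and let*

$$
Z=\bigcup_j\bigcap_k\{(x,t)\in X\times Y: h_{jk}(x,t)\le0\}
$$

*be nonempty, where the $h_{jk}$ are finitely many polynomials of degree at most one in $x$. Then there is a Bayesian game with this format whose equilibria project onto exactly $Z$, with $x$ given by types of player 1.*

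*Proof.* Give player 1 a type for each factor of $X$. Call these types and the types of the format *inputs*, and write $\sigma=(x,t)$ for their strategies. All registers will have $j=1$ and $c=2$.

Player 1 can store constants, coordinates of $x$, and linear combinations of stored values. She can store the product of a stored value and a coordinate of $t$, because this product is admissible for player 2. Hence she can store each $h_{jk}$. Lemma 1 also provides maxima and, by negation, minima. She can therefore store

$$
V(\sigma)=\min_j\max_k h_{jk}(\sigma),
$$

and $Z=\{V\le0\}$.

Fix $\sigma^*\in Z$. For each input type $s$ and each of its actions $a$, store

$$
e_{s,a}=\min\{V(\sigma),\ \sigma_s(a)-\sigma^*_s(a)\}.
$$

Add a binary type $p_{s,a}$ of player 2, whose action 1 pays $e_{s,a}$ and whose action 0 pays zero. Finally, let action $a$ of type $s$ pay $-p_{s,a}$.

Suppose that an equilibrium has $V(\sigma)>0$. Then $\sigma\ne\sigma^*$, so some type $s$ has actions $a,b$ with $\sigma_s(a)<\sigma_s^*(a)$ and $\sigma_s(b)>\sigma_s^*(b)$. It follows that $p_{s,a}=0$ and $p_{s,b}=1$. Thus $b$ is played with positive probability although $a$ is strictly better, a contradiction.

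Conversely, let $\sigma\in Z$, and extend it to the registers by Lemma 1. Every $e_{s,a}$ is at most zero, so we may set every $p_{s,a}=0$. All input types are then indifferent, and we have an equilibrium. ∎

This already settles the case of two players, and with it the case $d=0$.

**COROLLARY 1.** *A NID is represented by a two-player Bayesian game if and only if its equilibrium set is a finite union of polytopes.*

*Proof.* Sufficiency is Lemma 2 with the empty format. Necessity is the classical argument for bimatrix games [11]. Choose a nonempty set of actions for each type, and require that only these actions be played and that all of them be optimal. With two players these conditions are linear. So the equilibrium set is a finite union of polytopes, and so is each of its projections. ∎

Suppose a NID has two agents with one decision each, and no node $\mathrm{Mod}[\alpha,D_\alpha]$ is a descendant of a decision. Then (1) and (2) are linear, and two players suffice. The parabola of Section 2.1 shows that this can fail once self-modeling depends on a decision.

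### 5.2 The Upper Bound

To apply Lemma 2, we must describe the equilibrium set by rational functions of $d+1$ parameters. The denominators must not vanish on the parameter sets, since clearing them could otherwise introduce unwanted points. We use two results from algebraic geometry.

- *Resolution of singularities* [10]. For an irreducible variety $V$ over $\mathbb R$, there are a smooth variety $W$ over $\mathbb R$ and a projective birational morphism $W\to V$.
- *Local structure of smooth varieties.* Each point of a smooth $d$-dimensional variety over $\mathbb R$ has a Zariski neighborhood isomorphic over $\mathbb R$ to $\{t\in\mathbb A^{d+1}:f(t)=0,\ b(t)\ne0\}$, for some polynomials $f$ and $b$. This holds because the variety is locally étale over $\mathbb A^d$, and étale maps are locally standard étale [14, Tags 054L and 02GT].

**LEMMA 3.** *A compact semialgebraic set $E\subset\mathbb R^m$ of dimension at most $d$ is a finite union of sets $(p_j/b_j)(Y_j)$. Here $Y_j\subset\mathbb R^{d+1}$ is compact and semialgebraic, $p_j$ is a polynomial map, and $b_j$ is a polynomial with no zero on $Y_j$.*

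*Proof.* We use induction on $d$. The case $d=0$ is immediate, since $E$ is then finite. Pieces of lower dimension are handled by induction, padding their parameters with zeros. By intersecting $E$ with the components of its Zariski closure, we may therefore assume that $E\subset V(\mathbb R)$, where $V$ is irreducible of dimension $d$.

Let $\rho:W\to V$ be a resolution. It is an isomorphism over the complement of a proper closed subset $V'$. The set $E\cap V'(\mathbb R)$ is compact, semialgebraic and of dimension less than $d$, so induction applies to it. Every other point of $E$ is the image of a point of

$$
\tilde E=\{w\in W(\mathbb R):\rho(w)\in E\}.
$$

This set is compact, because $W$ is closed in $V\times\mathbb P^e$ for some $e$.

Around a point $w\in\tilde E$, choose a neighborhood $\{f=0,\ b\ne0\}$ as above. In these coordinates $\rho=p/b^k$, for a polynomial map $p$ and an integer $k\ge0$. Take a closed ball around $w$ in $\mathbb R^{d+1}$ on which $b$ has no zero. Let $Y_w$ consist of the points $t$ of this ball with $f(t)=0$ and $p(t)/b(t)^k\in E$.

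The set $Y_w$ is compact and semialgebraic, and it corresponds to a neighborhood of $w$ in $\tilde E$. Finitely many such neighborhoods cover $\tilde E$. Their images lie in $E$ and cover $E\setminus V'$. ∎

*Proof of Theorem 3(a).* Let $E\subset X$ be the equilibrium set, which is nonempty by Theorem 1. Apply Lemma 3. Since $Y$ has nonempty interior in $\mathbb R^r$ and $r\ge d+1$, padding and an invertible affine change of parameters place every $Y_j$ inside $Y$. Define

$$
Z=\bigcup_j\{(x,t)\in X\times Y:\ t\in Y_j,\ \ b_j(t)\,x=p_j(t)\}.
$$

The projection of $Z$ to $X$ is exactly $E$. Each $Y_j$ is a finite union of sets defined by weak polynomial inequalities in $t$, and the remaining equations have degree at most one in $x$. Lemma 2 now gives the game. ∎

The proof used only that $E$ is nonempty, compact and semialgebraic. It therefore applies to any such subset of a product of simplices.

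### 5.3 The Lower Bound

For an integer $q\ge2$, consider the Fermat arc

$$
F_q=\{(u,v)\in[0,1]^2:u^q+v^q=1\}.
$$

Take a choice system with binary slots $u_1,v_1,\dots,u_d,v_d$. Action 1 at $v_i$ pays $1-u_i^q-v_i^q$, and all other payoffs are zero. If this payoff is positive in equilibrium, then $v_i=1$, which makes it nonpositive. If it is negative, then $v_i=0$, which makes it nonnegative. So the equilibrium set is exactly $(F_q)^d$.

Let $N_d$ be the NID that Theorem 2 gives for this system, with $q$ chosen below. The representation is faithful, so the equilibrium set of $N_d$ has dimension $d$.

Counting parameters does not suffice to prove the bound. Even with $t$ fixed, the incentives of the remaining players impose bilinear constraints on players 1 and 2, and these can produce curved sets. We will show that the resulting algebraic degree is bounded in terms of $d$, however large players 1 and 2 are.

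Call $A\subset\mathbb R^{2d}$ *simple over a field $\kappa\subset\mathbb R$* if it is defined by at most $d+1$ conditions of the form $h=0$ or $h\ge0$, where each $h$ has degree at most two and coefficients in $\kappa$.

**LEMMA 4.** *There is an integer $\delta=\delta(d)\ge1$ with the following property. Let $A$ be simple over $\kappa$, and let $S$ be its image in $\mathbb R$ or $\mathbb R^2$ under an affine map with coefficients in $\kappa$. If $S$ has empty interior, then it is covered by the zero sets of finitely many nonzero polynomials over $\kappa$ of degree at most $\delta$.*

*Proof.* Regard the coefficients of the conditions and of the map as free variables. There are then only finitely many formulas defining such images. Eliminate their quantifiers, and let $\delta$ bound the degrees that occur.

Substituting the coefficients describes $S$ by sign conditions on finitely many polynomials over $\kappa$ of degree at most $\delta$. Suppose none of the nonzero polynomials vanishes at some point of $S$. Then all the signs are constant near that point, so it is an interior point of $S$. ∎

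We set $q=\delta^2+2$.

**LEMMA 5.** *Consider a Bayesian game whose format has dimension $r\le d$. Let $k$ be the field generated by its payoffs and beliefs. Suppose a coordinate projection $\pi$ maps all its equilibria into $(F_q)^d$. Let $(x,y,t)$ be an equilibrium, where $x$ and $y$ are the strategies of players 1 and 2. Then each coordinate of $\pi(x,y,t)$ has degree at most $\delta$ over $k(t)$.*

*Proof.* Put $\kappa=k(t)$ and $e=\pi(x,y,t)$. We keep $t$ fixed throughout.

*Step 1: a set of equilibria defined over $\kappa$.* Let $P$ be the set of strategies $x'$ of player 1 that use only actions used by $x$, and that make every action used by $y$ optimal against $(x',t)$. Define $Q$ symmetrically for player 2. Both are polytopes defined by linear conditions over $\kappa$.

For each type in the format, fix one action that it uses. Require this action to be as good as every other action, with equality for the actions that the type uses. This gives $r$ conditions of the form $h_i(x',y')=0$ or $h_i(x',y')\ge0$. Each $h_i$ has coefficients in $\kappa$ and is affine in each of its two arguments.

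Let $\Omega\subset P\times Q$ be the set where these conditions hold. It contains $(x,y)$, and $(x',y',t)$ is an equilibrium for every $(x',y')\in\Omega$.

*Step 2: passing to small faces.* The set $P'=\{x':(x',y)\in\Omega\}$ is a polytope. Its image under $x'\mapsto\pi(x',y,t)$ is a convex subset of $(F_q)^d$. Since $F_q$ contains no line segment, this image is $\{e\}$.

Choose a vertex $\hat x$ of $P'$, and let $P_0$ be the face of $P$ whose relative interior contains it. We claim that $\dim P_0\le r$. Otherwise, all $r$ affine functions $h_i(\cdot,y)$ would be constant along some nonzero direction in $P_0$. We could then move from $\hat x$ both ways along that direction within $P'$, which is impossible at a vertex.

Now hold $\hat x$ fixed and repeat the argument for player 2. We obtain $(\hat x,\hat y)\in\Omega$ with $\pi(\hat x,\hat y,t)=e$. The points $\hat x$ and $\hat y$ lie in the relative interiors of faces $P_0$ and $Q_0$, each of dimension at most $d$.

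*Step 3: bounding the degree.* The affine hulls of these faces are defined over $\kappa$. Choose affine surjections over $\kappa$ from $\mathbb R^d$ onto each hull. In $\mathbb R^{2d}$, choose a closed ball with rational center and radius that contains a preimage of $(\hat x,\hat y)$ and is mapped into $P_0\times Q_0$.

Let $A$ be the subset of this ball where the $r$ conditions on the $h_i$ hold. Then $A$ is simple over $\kappa$, and it is mapped into $\Omega$. Composing with $\pi$ gives an affine map over $\kappa$ that sends $A$ into $(F_q)^d$, with $e$ in the image.

Let $S\subset F_q$ be the image of $A$ in any one of the $d$ factors. By Lemma 4, $S$ is covered by finitely many plane curves of degree at most $\delta<q$. The polynomial $u^q+v^q-1$ is irreducible over $\mathbb C$, so Bézout's theorem shows that $S$ is finite. Its two coordinate projections are then finite as well. Applying Lemma 4 to them gives the stated bound. ∎

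The last step uses the *gonality* of a curve, which is the least degree of a nonconstant rational function on it. Over an algebraically closed field, a smooth plane curve of degree $q\ge3$ has gonality $q-1$. This is Max Noether's theorem [9]. Moreover, if one curve maps dominantly to another, the gonality of the first is at least that of the second [13, Proposition A.1].

*Proof of Theorem 3(b).* Suppose that a game with $r\le d$ represents $N_d$. Then a coordinate projection maps its equilibria onto $(F_q)^d$.

The field $k$ of Lemma 5 is countable. We can therefore choose $u_1,\dots,u_d\in(0,1)$ algebraically independent over $k$. Put $v_i=(1-u_i^q)^{1/q}$, and take an equilibrium $(x,y,t)$ that projects to this point. By Lemma 5, every $u_i$ and $v_i$ has degree at most $\delta$ over $k(t)$. Hence $k(t)$ has transcendence degree at least $d$ over $k$. This forces $r=d$, with $t_1,\dots,t_d$ algebraically independent over $k$.

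By the exchange property of transcendence bases, there is an index $j$ such that $u_1$ is transcendental over $k(t_i:i\ne j)$. Let $\Lambda$ be the algebraic closure of that field in $\mathbb C$. Both $t_j$ and $u_1$ are transcendental over $\Lambda$, and

$$
[\Lambda(t_j,u_1,v_1):\Lambda(t_j)]\le\delta^2 .
$$

Thus $\Lambda(t_j,u_1,v_1)$ is the function field of a curve over $\Lambda$ with gonality at most $\delta^2$. It contains $\Lambda(u_1,v_1)$, the function field of the smooth Fermat curve of degree $q$. The two facts about gonality give $q-1\le\delta^2$, which contradicts $q=\delta^2+2$. ∎

## 6. CONCLUSION

We have shown that, when best-response and actually-played strategies are carried by separate types, three-player Bayesian games and two-agent NIDs each faithfully represent all NIDs and all finite Bayesian games. Two players can represent a NID exactly when its equilibrium set is a finite union of polytopes. For equilibrium sets of dimension $d\ge1$, the players beyond the first two need exactly $d+1$ degrees of freedom in the worst case.

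Our two translations into Bayesian games have different strengths. Theorem 1 is faithful and is read directly from the equations, but its third player grows with the NID. Theorem 3(a) has the smallest third player that works for all NIDs of a given dimension. However, it uses a description of the equilibrium set, need not be faithful, and gives no bound on the types of the first two players. We leave open whether a third player bounded in terms of $d$ alone can always give a faithful representation.
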